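# Optimal Positioning Against a Single Opponent: A Short Proof by Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of placing a new candidate in $\mathbb R^d$ so as to win as many of $n$ voters as possible from a *single* opponent, under $\ell^p$ distances. Cleveland, de Keijzer and Polukarov showed that, for fixed $d$ and a fixed integer $p\ge2$, an optimal rational position can be computed in $O(n^{d+1})$ arithmetic operations. We give a short proof of this theorem. After one rescaling of the instance, some optimal position is the orthogonal projection of the opponent onto the affine hull of at most $d$ out of $n$ explicit points, so it suffices to try these projections. The proof needs no hyperplane arrangements, linear programming or general-position assumption. We also reprove the accompanying $O(n\log n)$ bound for $d=2$, and NP-completeness for unbounded $d$, voters in $\{-1,+1\}^d$ and any $1<p<\infty$.

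## 1 Introduction

A challenger in an election has to decide where to differ from the incumbent, and by how much. Moving towards one group of voters may alienate another, and moving too far may lose both. In spatial voting, where opinions and policies are points of $\mathbb R^d$ and voters choose the nearer candidate, these decisions amount to choosing a direction and a distance.

Cleveland, de Keijzer and Polukarov [3] determined the complexity of this choice for $\ell^p$ distances. Their main algorithm makes the two decisions separately. It searches a hyperplane arrangement for the best direction, and a further analysis shows how far one may safely move in that direction. We show that one projection settles both.

### Our Contributions

We give self-contained proofs of the following results of [3], at their full strength.

- **Fixed dimension (Section 4.2).** For one opponent, fixed $d$ and a fixed integer $p\ge2$, an optimal position of polynomial bit length can be found in $O(n^{d+1})$ operations. This is Theorem 2 of [3] together with its Proposition 2. Our proof consists of a convexity inequality and the two paragraphs proving Lemma 2.
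- **Two issues (Section 4.2).** In the same setting with $d=2$, that lemma also gives the $O(n\log n)$ bound of [3, Appendix D].
- **Unbounded dimension (Section 4.1).** For one opponent, voters in $\{-1,+1\}^d$ and any $1<p<\infty$, the decision problem is NP-complete. This is Theorem 1 and Proposition 1 of [3]. We reduce directly from Vertex Cover.

## 2 Related work

The algorithm of [3] replaces each voter by a tangent halfspace, bounds the number of regions in the resulting arrangement, and visits these regions using linear-time linear programming in fixed dimension. Another linear program yields a direction. This is multiplied by a small factor that depends on the denominators of certain ratios, whose analysis occupies Appendix C of that paper. We retain only the first step, the tangent halfspaces.

For the Euclidean norm, Elkind, Ghosh and Goldberg [6, Proposition 10] solve the problem in time polynomial in $n^{d+1}$ and the input size, using a VC-dimension bound and linear programming. Finding the best direction is the open case of the *densest hemisphere problem*, for which Johnson and Preparata [10] give an $O(n^{d-1}\log n)$ algorithm in fixed dimension $d\geq 2$. Their method is faster than ours, but it recurses on the dimension, and its direction must still be converted into a position.

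The ingredients of our Lemma 2 are classical. For $p=2$, its first part is the familiar argument that a policy outside the convex hull of some voters is unanimously beaten, among them, by its projection onto that hull. In multiobjective optimisation, the shortest vector in the convex hull of several negative gradients is the standard common descent direction; see Fliege and Svaiter [7] and Désidéri [4]. The description of a polytope's nearest point as a projection onto the affine hull of a few vertices underlies Wolfe's algorithm [12]. Trying small subsets of the input to find a good halfspace appears in the work of Ben-David and Simon [2] on learning with a margin. Our contribution is to combine these ideas: at the right scale, a single descent step is already an exactly optimal position.

Lastly, hardness in the Euclidean case is known from [10] and [6, Theorem 8]. For $\pm1$ coordinates, [3] relies on a theorem of Amaldi and Kann [1] about feasible subsystems of linear inequalities, which carries the combinatorial difficulty. We do not use that theorem. Our reduction is a $\pm1$ version of the covering reductions used for learning halfspaces, as in Höffgen, Simon and Van Horn [9].

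## 3 Preliminaries

**High-level intuition.** Each voter pulls the challenger away from the opponent, along the vector in which that voter's distance falls fastest. If a group can be won at all, then no weighted average of its pulls is zero. The challenger should move by the shortest such average.

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ without a subscript is the Euclidean norm. By translation, we place the opponent at the origin.

**Definition 3.1.** A *single-opponent instance* is a list of $n\ge1$ voter locations $x_1,\dots,x_n\in\mathbb Q^d\setminus\{\mathbf 0\}$. A position $y\in\mathbb R^d$ *wins* the voters in
$$V_p(y)=\{i\in[n]:\|x_i-y\|_p<\|x_i\|_p\},$$
and its *vote count* is $\nu_p(y)=|V_p(y)|$.

As in [3], locations may repeat and ties go to the opponent. The problem is the following.

> **Optimal Candidate Positioning, OCP($\nu_p$)**
>
> *Input:* A single-opponent instance.
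>
> *Goal:* Output a position $y$ with the largest possible $\nu_p(y)$.

The decision version OCP-D($\nu_p$) also takes an integer $k$, and asks whether some position wins at least $k$ voters.

**Definition 3.2.** The *pull* of voter $i$ is the vector $a_i$ with coordinates
$$a_{ij}=\operatorname{sign}(x_{ij})\,|x_{ij}|^{p-1}.$$
For non-empty $T\subseteq[n]$, let $z_T$ be the orthogonal projection of $\mathbf 0$ onto the affine hull of $\{a_i:i\in T\}$.

To compute $z_T$, fix $i_0\in T$ and solve the linear system
$$z=\sum_{i\in T}\mu_ia_i,\qquad \sum_{i\in T}\mu_i=1,\qquad (a_i-a_{i_0})\cdot z=0\quad(i\in T).\tag{1}$$
This system restates the definition of the projection. It is therefore always solvable, and every solution has $z=z_T$, even if the pulls are affinely dependent. For rational pulls, Gaussian elimination solves it in polynomial time [5].

Besides calculus, the main proof uses only Carathéodory's theorem: in an affine space of dimension $r$, every point in the convex hull of a set lies in the convex hull of at most $r+1$ of its members.

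## 4 Competing against a single candidate

Let $f_i(y)=\sum_j|x_{ij}-y_j|^p$, so that $y$ wins voter $i$ exactly when $f_i(y)<f_i(\mathbf 0)$. We first record the tangent-halfspace observation of [3]. Part (b) is needed only for the NP-completeness result.

**Lemma 1.** *Let $1<p<\infty$.*

*(a) If $y$ wins voter $i$, then $a_i\cdot y>0$.*

*(b) If $a_i\cdot y>0$, then $\lambda y$ wins voter $i$ for all sufficiently small $\lambda>0$.*

*Proof.* The function $\lambda\mapsto f_i(\lambda y)$ is convex and has derivative $-p\,a_i\cdot y$ at $0$. Convexity gives $f_i(y)\ge f_i(\mathbf 0)-p\,a_i\cdot y$, hence (a). The sign of the derivative gives (b). ∎

The next lemma supplies both a winning position and a short list on which to find it.

**Lemma 2.** *Let $p\ge2$ be an integer, and let all voters lie in the cube $Q=[-\frac14,\frac14]^d$. Let $S\subseteq[n]$ be non-empty, and suppose that some $y$ satisfies $a_i\cdot y>0$ for all $i\in S$. Let $z$ be the point of least Euclidean norm in the convex hull of $\{a_i:i\in S\}$. Then*

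*(a) $z$ wins every voter in $S$;*

*(b) $z=z_T$ for some $T\subseteq S$ with $1\le|T|\le d$.*

*Proof.* (a) Since $z\cdot y>0$, we have $z\ne\mathbf 0$. Moving from $z$ towards $a_i$ cannot decrease the norm, so $(a_i-z)\cdot z\ge0$, that is,
$$a_i\cdot z\ge\|z\|^2\qquad(i\in S).\tag{2}$$
The pulls lie in $Q$, and hence so does $z$. Thus $x_{ij}$ and $x_{ij}-z_j$ both lie in $[-\frac12,\frac12]$. On this interval the second derivative of $|s|^p$ is at most $p(p-1)2^{2-p}\le p$. Taylor's theorem in each coordinate, followed by (2), gives
$$f_i(z)-f_i(\mathbf 0)\ \le\ -p\,a_i\cdot z+\tfrac p2\|z\|^2\ \le\ -\tfrac p2\|z\|^2\ <\ 0\qquad(i\in S).$$

(b) Write $z$ as a convex combination of the pulls of $S$. By (2), every pull with positive weight lies on the hyperplane $h=\{u:u\cdot z=\|z\|^2\}$. As $h$ has dimension $d-1$, Carathéodory's theorem puts $z$ in the convex hull of at most $d$ of these pulls. Their affine hull contains $z$ and is contained in $h$. Since $z$ is the point of $h$ nearest to $\mathbf 0$, it is also the nearest point of that affine hull. ∎

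Some condition on the scale is necessary. For $d=1$, $p=3$ and one voter at $3$, the point $z=9$ overshoots. The condition costs nothing, because multiplying all positions by the same positive number changes no vote.

### 4.1 Computational Hardness

**Road-map.** We reduce from Vertex Cover, which asks whether a given graph has a set of at most $c$ vertices meeting every edge, and is NP-complete [11]. Each edge will give four voters whose locations sum to zero, so that no position wins all four. Section 4.2 does not depend on this subsection.

**Theorem 1.** *For every $1<p<\infty$, with $d$ part of the input, OCP-D($\nu_p$) is NP-complete on single-opponent instances whose voters lie in $\{-1,+1\}^d$.*

*Proof.* Here $a_i=x_i$. By Lemma 1, a set of voters can be won together if and only if some $y$ has positive inner product with all their locations. In particular, the answer does not depend on $p$.

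For membership in NP we may therefore take $p=2$ and divide all locations by $4$. By Lemmas 1(a) and 2, some $z_T$ is optimal. The set $T$ is a certificate: the verifier solves (1) and counts the votes.

For hardness, take a graph $([r],E)$ and an integer $0\le c\le r$, and put $d=r+1$. For $A\subseteq[r]$, let $w_A\in\{-1,+1\}^d$ be $+1$ on the coordinates in $A$ and $-1$ on all others. Introduce

1. a *vertex voter* at $w_{\{v\}}$ for each $v\in[r]$;
2. an *edge voter* at $-w_e$ for each $e\in E$;
3. $c+1$ *anchor voters* at $-w_\varnothing$.

Set $k=n-c$. We claim that some position loses at most $c$ voters if and only if there is a vertex cover of size at most $c$.

Let $C$ be such a cover. Put $y_v=-1$ for $v\in C$ and $y_v=1$ for $v\in[r]\setminus C$, and choose $y_d$ so that the coordinates of $y$ sum to $1$. Then
$$w_A\cdot y=2\sum_{v\in A}y_v-1.$$
This is negative when $A$ is empty or an edge, and positive when $A=\{v\}$ with $v\notin C$. So all voters except the vertex voters of $C$ can be won together.

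Conversely, suppose a position loses at most $c$ voters. It must win an anchor. For every edge $\{u,v\}$ we have
$$w_{\{u\}}+w_{\{v\}}+(-w_{\{u,v\}})+(-w_\varnothing)=\mathbf 0,$$
so the position loses the voter of $u$, of $v$, or of $\{u,v\}$. Take the vertex of each lost vertex voter, and one endpoint for each lost edge voter. These form a cover of size at most $c$. ∎

### 4.2 Algorithms for bounded dimension

The algorithm tries every projection allowed by Lemma 2.

> **Algorithm 1**
>
> 1. Let $M=4\max_{i,j}|x_{ij}|$. Divide all voter locations by $M$, and compute the pulls of the rescaled voters.
> 2. For every $T\subseteq[n]$ with $1\le|T|\le d$, compute $z_T$ and count the rescaled voters that it wins.
> 3. Return $Mz_T$ for a set $T$ with the highest count.

**Theorem 2.** *Fix $d$ and an integer $p\ge2$. On every single-opponent instance, Algorithm 1 returns an optimal position for OCP($\nu_p$) using $O(n^{d+1})$ arithmetic operations and comparisons. If each input coordinate has at most $b$ bits, then the output coordinates, and all rationals computed from the input coordinates, have $O(b)$ bits.*

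*Proof.* Let $y$ be optimal for the rescaled instance, and let $S=V_p(y)$. This set is non-empty, since standing at a voter's location wins that voter. By Lemma 1(a), $S$ satisfies the hypothesis of Lemma 2. Hence some $z_T$ tried in Step 2 wins all of $S$, and the output is optimal.

There are $O(n^d)$ sets $T$. For each, we solve the constant-size system (1) and make the $n$ comparisons $f_i(z_T)<f_i(\mathbf 0)$. Every rational involved is obtained from input coordinates by a constant number of arithmetic operations, so it has $O(b)$ bits. ∎

For two issues, the radial sweep of [3] finds the best set of voters faster, and Lemma 2 again provides the position. Using half-open arcs takes care of parallel and opposite pulls.

**Theorem 3.** *For $d=2$ and a fixed integer $p\ge2$, an optimal rational position against a single opponent can be computed using $O(n\log n)$ arithmetic operations and comparisons.*

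*Proof.* Rescale as in Step 1. Let $S_i$ be the set of voters whose pulls lie at an anticlockwise angle in $[0,\pi)$ from $a_i$. By Lemma 1(a), the pulls of a non-empty set $V_p(y)$ lie in an open halfplane bounded by a line through $\mathbf 0$. Hence $V_p(y)\subseteq S_i$, where $a_i$ is the most clockwise of them. Conversely, the pulls of any $S_i$ span an angle smaller than $\pi$, so its bisector satisfies the hypothesis of Lemma 2. The point $z$ of that lemma, for a largest $S_i$, is therefore optimal.

Sort the pulls by angle and find each $|S_i|$ by binary search. Angles are compared exactly using signs of coordinates and of $2\times2$ determinants. For a largest $S_i$, compute the convex hull of its pulls in $O(n\log n)$ operations [8]. The origin lies outside this hull, so $z$ is found by taking the nearest point on each edge (if the hull is a single point, that point is $z$). Return $Mz$. ∎

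## 5 Discussion

The simplification comes from the choice of direction. An arbitrary direction with $a_i\cdot y>0$ for all $i\in S$ may satisfy these inequalities only barely, and the safe distance must then be estimated separately. The nearest point satisfies (2), so its first-order gain always exceeds its second-order loss. It is also determined by at most $d$ voters, which removes the need to count or traverse regions.

Against one opponent, maximising the vote count also optimises the rank objective of [3], since the opponent receives all remaining votes. We have not treated their results for several opponents. In that setting the voters no longer compare the challenger with one common point, and Lemma 2 does not apply as it stands.
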